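# The Value of Prediction-Intervention Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader publishes a predictor of a response $Y$. A follower then intervenes on designated covariates of a structural causal model in order to raise the expected prediction. Existing guarantees for this game concern invariant predictors and leave its value open. We determine the value and construct strategies that approach it, under squared loss and regularity conditions, on every causal graph in which one of the intervened children of $Y$ is least informed. For regression, the value equals a Bayesian Cramér–Rao bound, optimized over the follower's ways of misrepresenting $Y$. The leader reaches this bound by reading a freely manipulable covariate as a self-report. We solve the game explicitly for binary classification and for a class of additive noise models. The stable-blanket predictor can be worse than the value by an arbitrarily large factor, even when it is worst-case optimal. In additive noise models, invariant prediction is optimal against both prediction-raising and prediction-lowering followers if and only if the noise is Gaussian.

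## 1 Introduction

We study the prediction-intervention games of Kühne, Schur and Peters [1]. The leader commits to a predictor $f$ of $Y$ from covariates $X$. The follower then replaces the mechanisms of some covariates, and the leader's risk is evaluated under the resulting distribution. A typical follower has no interest in this risk and only wants a favorable prediction. We ask how accurately the leader can predict against such a follower.

**Example.** An applicant knows their skill $Y\sim\mathrm{Exp}(1)$. An employer sees a supervised test $X_1=Y+\varepsilon$, with $\varepsilon\sim\mathcal N(0,1)$, and a self-assessment $X_2$, which the applicant sets before the test at no cost. The invariance principle discards $X_2$ and uses $\mathbb E[Y\mid X_1]$. Suppose instead that the employer fixes a strictly convex function $W$ and publishes
$$f(x)=W(x_2)+W'(x_2)(x_1-x_2).$$
The expected score is a tangent of $W$ evaluated at $Y$, so the applicant maximizes it by choosing $X_2=Y$. A suitable $W$ gives risk $(3-\sqrt5)/2$. This is strictly below the risk of $\mathbb E[Y\mid X_1]$, and it is the value of the game (Ex. 8).

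**Related work.** Kühne et al. [1] show that the stable blanket [2] is at least as good as the causal parents against the followers considered here. They also give conditions for its worst-case optimality, continuing [3, 4], and raise the problem of finding the value of the game.

In strategic classification [5] with linear rules and costly manipulation, manipulable features are known to remain useful [6, 7, 8]. Góis et al. [9] give conditions under which causal classifiers are optimal after adaptation. We allow nonlinear rules and free manipulation.

Our strategies use ideas from mechanism design: the revelation principle [10], checking a report against a correlated signal [11], and implementation by tangents of a convex function [12]. The closest work is that of Silva [13, 14], who shows that commitment and communication can help a decision maker with imperfect evidence. Menus with one flat and one evidence-dependent option, as in Thm. 5, occur in this literature; see also [15]. Our tie-breaking device is related to that of Madarász and Prat [16]. To our knowledge, the value formula on causal graphs, its identification with information inequalities, and the Gaussian characterization are new.

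The inequalities in question are those of van Trees [17, 18] and Bobrovsky and Zakai [19], which belong to the family of [20]. The differential equation in Thm. 7 is equivalent to that of the optimal-bias bound [21, 22]. In estimation these are lower bounds on the Bayes risk, and they are usually strict.

**Contributions.** (i) We determine the value of the game and construct near-optimal strategies (§3.1). (ii) For a single target, we give conditions under which the same value is the best guarantee under unknown costs and intervention bounds (§3.2). (iii) We give explicit solutions for classification and regression (§4.1, §4.2). (iv) We characterize the additive noise models in which invariant prediction solves the game (§4.3). The appendix contains the proofs.

## 2 Games with prediction-seeking followers

**The game.** The real-valued variables $X_1,\dots,X_d,Y$ follow an acyclic structural causal model with independent noises. We use the deployment graph of [1], including every edge that the follower may add, and omit the environment node $E$ from parent sets. The children of $E$ are the *targets*, and $Y$ is not a target.

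An environment $e$ sets each target to $X_j:=e_j(X_{\mathrm{PA}(j)},U_j)$. Here $e_j$ is any Borel map into the range of $X_j$, and the $U_j$ are fresh independent uniform variables. As in [1], the parents of a target may include $Y$. All other assignments are fixed.

In regression, $Y$ and the predictions lie in $\mathcal Y=\mathcal A=\mathbb R$. In classification, $\mathcal Y=\{0,1\}$ and $\mathcal A=[0,1]$. The risk is $R_e(f)=\mathbb E_e[(Y-f(X))^2]$, and the value of the game is
$$\mathrm{val}^+:=\inf_f\ \sup_{e\in\mathcal E^*(f)}R_e(f),\qquad \mathcal E^*(f):=\operatorname*{argmax}_e\ \mathbb E_e[f(X)].$$
The infimum runs over bounded Borel $\mathcal A$-valued $f$ with $\mathcal E^*(f)\ne\varnothing$. Boundedness keeps the follower's objective finite in every environment.

We write $\mathrm{val}^-$ for the value against a follower who minimizes $\mathbb E_e[f(X)]$. Replacing $Y$ by $-Y$, or by $1-Y$, exchanges the two problems.

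**Notation.** Let $J$ be the set of targets that are children of $Y$; we call them *informed*. Let $I$ be the set of the other children of $Y$. The set $D$ consists of $J$ and its descendants (the forbidden descendants of [1]), and $N$ consists of the remaining covariates. The stable-blanket predictor is $f_{\mathrm{SB}}(X)=\mathbb E[Y\mid X_N]$. By [1, Thm. 5], it minimizes $\sup_eR_e(f)$ whenever
$$I\cap D=\varnothing.\tag{$\star$}$$
We assume $(\star)$ only where we say so. The next two assumptions hold throughout.

**Assumption 1 (A least informed target).** There is $o\in J$ with range $\mathbb R$ such that $\mathrm{PA}(o)\subseteq\mathrm{PA}(j)$ for all $j\in J$.

The inclusion is automatic if $|J|=1$. It also holds if the follower remembers earlier observations, as the individual followers of [1] do. We call $C:=X_{\mathrm{PA}(o)\setminus\{Y\}}$ the *context* and write $c$ for its value at $x$.

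**Assumption 2 (Regularity).** The following conditional densities given the parents exist, with respect to $\sigma$-finite measures.

1. $Y$ has a density $p_Y$, and $\{y:p_Y(y\mid x)>0\}$ depends on $x$ only through $c$.
2. Each non-target child $i$ of $Y$ or of $o$ has a density $p_i$ that is continuous in $(y,x_o)$. For $i\in I$, it is strictly positive.

Moreover, $\mathbb E_e[Y^2]<\infty$ for some environment with deterministic target assignments.

## 3 Strategies based on self-reports

### 3.1 The value is an information bound

The leader observes every input of the follower's mechanisms except $Y$. The leader can therefore prescribe these mechanisms and penalize visible departures. What remains for the follower is to act as if $Y$ had a different value.

**Definition 1 (Plans, lies and truthful rules).** A *plan* $a$ is an environment with deterministic target assignments and $\mathbb E_a[Y^2]<\infty$. We write $\mathbb P_a$ for its law of $(X,Y)$.

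Given a Markov kernel $\kappa$, draw a report $\hat Y\sim\kappa(\cdot\mid Y,C)$ and run $a$ with $\hat Y$ in place of $Y$ in the assignments of the informed targets. Let $\mathbb P_{a,\kappa}$ be the law of $(X,\hat Y)$. If $\mathbb P_{a,\kappa}\ll\mathbb P_a$, we call $\kappa$ a *lie* and $d\mathbb P_{a,\kappa}/d\mathbb P_a-1$ its *score*.

A bounded Borel $\mathcal A$-valued function $h(x,y)$ is *truthful* if
$$\mathbb E_{a,\kappa}[h(X,\hat Y)]\le\mathbb E_a[h(X,Y)]\quad\text{for all lies }\kappa.$$

Let $\mathcal H_a$ be the set of truthful functions. Let $\mathcal S_a$ be the cone of nonnegative multiples of scores, and let $\mathcal T_a$ consist of the square-integrable elements of its closure in $L^1(\mathbb P_a)$.

**Theorem 2 (Value of the game).** For regression and classification,
$$\mathrm{val}^+=\inf_a\ \inf_{h\in\mathcal H_a}\mathbb E_a\big[(Y-h(X,Y))^2\big].\tag{1}$$
For regression, with $0/0:=0$,
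$$\mathrm{val}^+=\inf_a\ \sup_{s\in\mathcal T_a}\frac{(\mathbb E_a[Ys])_+^2}{\mathbb E_a[s^2]}.\tag{2}$$
In that case the unique best rule in the $L^2$-closure of $\mathcal H_a$ is $Y$ minus its projection onto $\mathcal T_a$. The value does not change if the follower breaks ties in the leader's favor.

Shifting the report by a constant turns the ratio in (2) into the Bobrovsky–Zakai bound. Infinitesimal shifts give the van Trees bound. Thus these inequalities remain valid when someone who knows $Y$ controls part of the data, and the best inequality of this kind is exact.

The strategy in the proof offers a finite menu of reports, encoded in $X_o$. It predicts $h+\tau(1-h^2)$ for a small $\tau>0$. The quadratic term makes the follower resolve near-ties in favor of predictions with small variance, which is what the leader wants.

**Remark 3 (When the plan is irrelevant).** Suppose that $(\star)$ holds and that all targets lie in $D$. Then the law of $(X_N,Y)$ is the same in all environments. Given $X_N$ and the report, $X_D$ is independent of $Y$. Replacing $h$ by $\mathbb E_a[h\mid X_N,Y]$ therefore preserves truthfulness and does not increase the risk. The infimum over plans disappears, and a single training distribution determines the value.

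### 3.2 Unknown costs and bounded interventions

Suppose that $o$ is the only target, and let $X_o'$ be its value under the training assignment. The follower now chooses a shift $s$ of $X_o'$ as a function of $(Y,C,X_o')$, and maximizes the expected prediction minus the expected cost. The cost is a measurable $[0,\infty]$-valued function of $(|s|,Y,C,X_o')$ that is nondecreasing in $|s|$. Infinite costs describe intervention bounds.

**Proposition 4 (One strategy for all costs).** Assume $(\star)$, and fix $L,s_0>0$ and $V>\mathrm{val}^+$. There is a bounded predictor with the following property. For every cost that is at most $L|s|$ when $|s|\le s_0$, best responses exist and all of them give risk at most $V$.

The zero cost belongs to this class. Hence $\mathrm{val}^+$ is exactly the best guarantee for a leader who knows only $L$ and $s_0$.

## 4 Explicit solutions and the optimality of invariance

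### 4.1 Classification

Call a plan *blind* if its target assignments ignore $Y$. Suppose that both labels have positive probability given the parents of $Y$. Under every blind plan, $\mathbb P_a(Y=y\mid X=x)$ is proportional to $p_Y\prod_{i\in I}p_i$. So
$$\mu(x):=\mathbb P_a(Y=1\mid X=x)\in(0,1)$$
does not depend on the blind plan. It is the surgery predictor of [4], and it equals $f_{\mathrm{SB}}$ under $(\star)$.

**Theorem 5 (Solution for classification).** For a blind plan $a$, let $\theta=\theta(C)\in(0,1)$ be the unique solution of
$$\theta=\mathbb E_a\Big[\Big(1-\theta\,\frac{1-\mu(X)}{\mu(X)}\Big)_+\,\Big|\,Y=0,\ C\Big].$$
The best truthful rule for $a$ is
$$h(x,0)=\theta,\qquad h(x,1)=\Big(1-\theta\,\frac{1-\mu(x)}{\mu(x)}\Big)_+,$$
and
$$\mathrm{val}^+=\inf_{a\text{ blind}}\mathbb E_a\big[\min\{\mu,\ \theta(1-\mu)\}\big].$$
For each blind $a$, this expectation is at most $R_a(\mu)$, with equality if and only if $\mu(X)$ is almost surely a function of $C$.

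In the setting of Rmk. 3, the optimal rule thus needs only $f_{\mathrm{SB}}$ and one number per context.

**Example 6 (The gap is unbounded).** Let $Y\sim\mathrm{Ber}(1/2)$ and $X_1=bY+\varepsilon$, with $b>0$ and $\varepsilon\sim\mathcal N(0,1)$. Let $X_2$ be a target whose only parent is $Y$. Then $(\star)$ holds, so $f_{\mathrm{SB}}$ is worst-case optimal. In every environment its risk is
$$\mathbb E[\mu(1-\mu)]\ge\tfrac12\mathbb E[\min\{\mu,1-\mu\}]=\tfrac12\Phi(-b/2)=e^{-b^2/8-O(\log b)},$$
where $\Phi$ is the standard normal distribution function and $b\to\infty$.

Put $t=(\sqrt2-1)b$. The rule $h(x,0)=\Phi(-t)$, $h(x,1)=\mathbf 1\{x_1>t\}$ is truthful. Hence
$$\mathrm{val}^+\le\tfrac12\Phi(-t)^2+\tfrac12\Phi(t-b)\le e^{-(3-2\sqrt2)b^2}.$$
Since $3-2\sqrt2>1/8$, the ratio of the stable-blanket risk to the value tends to infinity.

### 4.2 Regression

**Assumption 3 (Additive noise around $Y$).** The set $I$ is nonempty, and
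$$Y=g(X_{\mathrm{PA}(Y)})+\xi,\qquad X_i=b_iY+g_i(X_{\mathrm{PA}(i)\setminus\{Y\}})+\varepsilon_i\quad(i\in I),$$
with $b_i\neq0$ and $0<\operatorname{Var}\xi<\infty$. The context contains the parents of $Y$ and no descendant of $Y$.

This assumption does not restrict the other mechanisms, and $(\star)$ may fail. The leader can compute
$$Z_i:=X_i-g_i-b_ig=b_i\xi+\varepsilon_i.$$
With $m(Z):=\mathbb E[\xi\mid Z]$, the invariant predictor $f_{\mathrm{inv}}:=g+m(Z)$ has the same risk
$$R_{\mathrm{inv}}:=\mathbb E[(\xi-m(Z))^2]$$
in all environments. Under a blind plan it equals $\mathbb E_a[Y\mid X]$, so it is worst-case optimal among all measurable predictors. Under $(\star)$ it is $f_{\mathrm{SB}}$.

If $\varepsilon_i\sim\mathcal N(0,\sigma_i^2)$ for all $i\in I$, we set
$$\sigma^{-2}:=\sum_i b_i^2/\sigma_i^2,\qquad \bar Z:=\sigma^2\sum_ib_iZ_i/\sigma_i^2 .$$
Then $\bar Z$ is sufficient for $\xi$, and $\bar Z-\xi\sim\mathcal N(0,\sigma^2)$ is independent of $\xi$.

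**Theorem 7 (Solution for regression).** Let Asm. 3 hold with $\varepsilon_i\sim\mathcal N(0,\sigma_i^2)$. Let $\xi$ have a density $\pi$ that is positive and $C^2$ on $(l,\infty)$, where $l\ge-\infty$, and zero elsewhere. Suppose that $\rho:=\pi'/\pi$ is convex. Then
$$v/\sigma^2-(v'+\rho v)'=1\tag{3}$$
has a bounded nondecreasing solution on $(l,\infty)$ that satisfies $v(r)=O(r-l)$ as $r\downarrow l$ if $l$ is finite. For any such solution,
$$\mathrm{val}^+=\mathbb E[v(\xi)].$$
The function $W(r):=r+v'(r)+\rho(r)v(r)$ is convex. For every plan, the best rule of Thm. 2 is
$$h^*(x,y)=g+W(r)+W'(r)(\bar z-r),\qquad r=y-g .$$

The theorem covers Gaussian, half-normal, Rayleigh and Gumbel noise, and gamma noise with shape at least one.

**Example 8 (Exponential noise).** Let $\xi\sim\mathrm{Exp}(1)$, and let $\lambda>0$ solve $\lambda(1+\lambda)=\sigma^{-2}$. Then $v(r)=\sigma^2(1-e^{-\lambda r})$ solves (3), so
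$$\mathrm{val}^+=(1+\lambda)^{-2}.$$
For $\sigma=1$ this is $(3-\sqrt5)/2$. It is strictly below $R_{\mathrm{inv}}$, because $f_{\mathrm{inv}}$ lies in the closure of $\mathcal H_a$ (§A.5) and differs from the unique minimizer $h^*$.

As $\sigma\to\infty$, we have $1-\mathrm{val}^+\sim2\sigma^{-2}$, whereas $1-R_{\mathrm{inv}}\sim\sigma^{-2}$ [23]. With weak signals, the self-report doubles the explained variance of $\xi$.

### 4.3 Invariance is optimal only under Gaussian noise

**Theorem 9 (Gaussian characterization).** Let Asm. 3 hold, and let $\xi$ and the $\varepsilon_i$, $i\in I$, have positive $C^1$ densities on $\mathbb R$. Then $\mathrm{val}^\pm\le R_{\mathrm{inv}}$, and:

1. $\mathrm{val}^+=\mathrm{val}^-=R_{\mathrm{inv}}$ if and only if $\xi$ and all $\varepsilon_i$ are Gaussian.
2. If all $\varepsilon_i$ are Gaussian and $\xi$ is not, then $\mathrm{val}^+<R_{\mathrm{inv}}$ and $\mathrm{val}^-<R_{\mathrm{inv}}$.

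In these models, the worst-case upper bound of [1] therefore gives the value against both followers only in the Gaussian case.

## 5 Discussion and future work

Against a follower who seeks a favorable prediction, the leader needs only to make lying unprofitable. This is weaker than invariance, and Thm. 2 gives the exact accuracy that it permits.

Our results assume squared loss, a known model without hidden variables, and a follower whose utility is linear in the prediction. The strategies rely on the follower's optimization and carry no worst-case guarantee. When interventions change how informative the covariates are, the infimum over plans remains a design problem. Removing Asm. 1, treating unknown risk attitudes, and estimating the rules of §4 from finite samples are open.

## Appendix A: Proofs

### A.1 Proof of Thm. 2

No parent of $o$ lies in $D$. Such a parent would equal or descend from some $j\in J$, and by Asm. 1 it would also be a parent of $j$, which creates a cycle. Since $D$ is closed under descendants, there is a topological order that lists $N\cup\{Y\}$, then $o$, then the rest of $D$. In particular, $C$ is part of $X_N$, and reports do not affect $(X_N,Y)$.

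Fix a plan $a$ and $h\in\mathcal H_a$ with $|h|\le\Lambda$. Write $T=(Y,C)$ and $t=(y,c)$. Let $Q(dx_D\mid x_N,y,r)$ be the law of $X_D$ when the response is $y$ and the report is $r$. Asm. 2 has two consequences.

**(a)** The kernel $Q$ depends on $y$ only through positive densities that are continuous in $y$. Its null sets therefore do not depend on $y$. By Scheffé's lemma, it is continuous in $y$ in total variation.

**(b)** Given $X_N$, the density of $Y$ is proportional to $p_Y\prod_{i\in I\cap N}p_i$, whose positivity set depends only on $C$. So, given $C$, the law of $(X_N,Y)$ is equivalent to the product of its marginals.

For $q=1,2$, define
$$H_q(x_N,y,r)=\int h(x,r)^q\,Q(dx_D\mid x_N,y,r),\qquad u_q(t,r)=\int H_q(x_N,y,r)\,\mathbb P_a(dx_N\mid t),$$
and put $\operatorname{err}(t,r)=\sum_{q}|u_q(t,r)-u_q(t,y)|$.

**Lemma 10 (Finite menus).** Let $Y'$ be a fresh draw from $\mathbb P_a(dy\mid C)$. Then
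$$u_1(T,Y')\le u_1(T,Y)\quad\text{almost surely.}\tag{4}$$
For every $\delta>0$, there are Borel functions $r_1(c),\dots,r_n(c)$ such that
$$u_1(T,r_k(C))\le u_1(T,Y)\ \text{ a.s. for all }k,\qquad \mathbb E_a\big[\min_k\operatorname{err}(T,r_k(C))\big]\le\delta .$$

*Proof.* Report $Y'$ when (4) fails, and report $Y$ otherwise. By (a) and (b), the resulting law is absolutely continuous with respect to $\mathbb P_a$, so this is a lie. Truthfulness of $h$ gives (4).

Fix $c$. By (a), the map $F(r):x_N\mapsto(H_1,H_2)(x_N,\cdot,r)$ takes values in the continuous functions $\mathcal Y\to\mathbb R^2$, which we equip with locally uniform convergence. Under convergence in $\mathbb P_a(dx_N\mid c)$-probability, such measurable maps form a separable metric space. The map $F$ is Borel by Fubini's theorem.

For $\mathbb P_a(dy\mid c)$-almost every $y$, the point $F(y)$ lies in the support of the law of $F(Y')$. Let $Y_1',Y_2',\dots$ be independent fresh draws. Almost surely, a subsequence of $F(Y_k')$ converges to $F(y)$. Along it, $\operatorname{err}(t,Y_k')\to0$, by bounded convergence and $\mathbb P_a(dx_N\mid t)\ll\mathbb P_a(dx_N\mid c)$.

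It follows that $\mathbb E[\min_{k\le n}\operatorname{err}(T,Y_k')]<\delta$ for large $n$. Write each $Y_k'$ as a conditional quantile given $C$, evaluated at an independent uniform variable. By Fubini's theorem and (4), these uniform variables can be fixed so that both claims hold. ∎

*Proof of Thm. 2.*

**Step 1: lower bound.** Let $f$ be bounded, and let $e$ be any best response with finite risk. Conditioning on the noises $U_j$ writes $e$ as a mixture of deterministic environments. Almost all of them are best responses. One of these, $a$, has $R_a(f)\le R_e(f)$, and is therefore a plan.

Every lie is a mixture of deterministic reports $\hat Y=\varphi(Y,C)$. By Asm. 1, each informed target can compute such a report. Running $a$ with it is thus an environment, and cannot increase the expectation of $f$. Hence $h(x,y):=f(x)$ is truthful, and $R_e(f)$ is at least the right side of (1). This holds for every best response, so the lower bound does not depend on tie-breaking.

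**Step 2: the predictor.** Fix $a$, $h\in\mathcal H_a$, $\tau\in(0,1/2]$, $\delta>0$, and a menu from Lem. 10. For $\eta>0$, choose a Borel bijection
$$\mathrm{enc}:\mathbb R\times\{1,\dots,n\}\to\mathbb R,\qquad|\mathrm{enc}(w,k)-w|\le\eta .$$
It exists because each interval $[j\eta,(j+1)\eta)$ is Borel isomorphic to $n$ copies of itself. If $x_o=\mathrm{enc}(w,k)$, let $k(x)=k$, and let $\bar x$ be $x$ with $x_o$ replaced by $w$.

View each assignment $a_j$ as a function of $(x,y)$. Say that $x$ *complies* if $\bar x_j=a_j(\bar x,r_{k(x)}(c))$ for all targets $j$. With $\psi(z)=z+\tau(1-z^2)$, define
$$f(x)=\psi\big(h(\bar x,r_{k(x)}(c))\big)\quad\text{if $x$ complies.}$$
Otherwise let $f(x)$ be a constant that lies at least $\tau$ below all these values. In classification, $\psi$ maps $[0,1]$ onto $[\tau,1]$, and we take the constant $0$.

*Playing item $k$* means that the targets in $N$ follow $a$, and the targets in $D$ are set so that $X$ complies and $k(X)=k$. Let $\bar u_q(t,k)$ be the resulting $q$th moment of $h(\bar X,r_k(C))$ given $T=t$.

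Under item $k$, the conditional law of $\bar X_D$ differs from $Q(\cdot\mid x_N,y,r_k(c))$ only in that the densities of the non-target children of $o$ are evaluated at a value of $x_o$ moved by at most $\eta$. By Scheffé's lemma, $\bar u_q(t,k)\to u_q(t,r_k(c))$ as $\eta\to0$. Put
$$\Delta(t)=\min_k\operatorname{err}(t,r_k(c))+\max_k\sum_q|\bar u_q(t,k)-u_q(t,r_k(c))| .$$
Then $\Delta\le4(\Lambda+\Lambda^2)$. We fix $\eta$ so small that $\mathbb E_a[\Delta]\le2\delta$.

**Step 3: best responses.** The expected prediction under item $k$ is
$$V(t,k)=\tau+\bar u_1(t,k)-\tau\bar u_2(t,k).$$
Every informed target sees $T$. Playing the first maximizer of $V(T,\cdot)$ is therefore an environment, with utility $\mathbb E_a[\max_kV(T,k)]$.

Given any environment $e$, construct a corrected run from the same noises. The targets in $N$ follow $a$. The item $K$ is decoded from $e_o(Y,C,U_o)$, and the targets in $D$ play item $K$. If the original run complies, the two runs agree, by induction along the topological order. If it does not, the corrected run receives a strictly larger prediction.

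The corrected run has utility $\mathbb E[V(T,K)]\le\mathbb E_a[\max_kV(T,k)]$. Hence best responses exist. Each of them agrees almost surely with its corrected run, and its item $K$ maximizes $V(T,\cdot)$.

**Step 4: the risk.** We use only that $K$ is a function of $T$ and independent noise, and that $V(T,K)\ge\max_kV(T,k)-\delta$. Abbreviate $u_q=u_q(T,Y)$ and $\bar u_q=\bar u_q(T,K)$. By Lem. 10 and the definition of $\Delta$,
$$\bar u_1\le u_1+\Delta,\qquad \bar u_1-\tau\bar u_2\ge u_1-\tau u_2-\Delta-\delta .$$
Therefore
$$\bar u_2\le u_2+(2\Delta+\delta)/\tau,\qquad|\bar u_1-u_1|\le\tau\Lambda^2+\Delta+\delta .$$
The mean squared error of $h(\bar X,r_K(C))$ equals $\mathbb E[Y^2-2Y\bar u_1+\bar u_2]$. It is thus at most
$$\mathbb E_a[(Y-h)^2]+2\,\mathbb E_a\big[|Y|(\tau\Lambda^2+\Delta+\delta)\big]+5\delta/\tau .$$
Moreover, $f(X)$ differs from $h(\bar X,r_K(C))$ by at most $\tau(1+\Lambda^2)$.

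Since $\Delta$ is uniformly bounded and has mean at most $2\delta$, we have $\mathbb E_a[|Y|\Delta]\to0$ as $\delta\to0$. Letting $\delta\to0$ and then $\tau\to0$ gives $\mathrm{val}^+\le\mathbb E_a[(Y-h)^2]$. This proves (1).

**Step 5: duality.** The cone $\mathcal S_a$ is convex, because $\mathbb P_{a,\kappa}$ is affine in $\kappa$. In regression, $\mathcal H_a$ is its polar cone in $L^\infty$. By the bipolar theorem, the polar of $\mathcal H_a$ in $L^1$ is the closure of $\mathcal S_a$. The polar of $\mathcal H_a$ in $L^2$ is therefore $\mathcal T_a$.

Moreau's decomposition states that a vector in a Hilbert space is the orthogonal sum of its projections onto a closed convex cone and onto the polar cone. So $Y=h^*+s^*$, where $h^*$ and $s^*$ are the projections onto the closure of $\mathcal H_a$ and onto $\mathcal T_a$. The inner infimum in (1) equals $\|s^*\|^2$. For $s\in\mathcal T_a$,
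$$\mathbb E_a[Ys]\le\mathbb E_a[s^*s]\le\|s^*\|\,\|s\|,$$
with equality at $s=s^*$. This proves (2). ∎

### A.2 Proof of Prop. 4

By Thm. 2 and Rmk. 3, some truthful $h(x_N,y)$ has risk below $V$. Take $\delta<\tau$, a menu from Lem. 10, and $\eta=\min\{s_0,\delta/L\}$. Define
$$f(x)=\psi\big(h(x_N,r_k(c))\big)\quad\text{if }x_o\in\eta(k/n+\mathbb Z),\quad k=1,\dots,n,$$
and use the constant from Step 2 elsewhere.

From any $X_o'$, every item can be reached at cost at most $\delta$. Missing the lattices is therefore strictly suboptimal. Given $(T,X_o')$, the optimum is attained at one of the $n$ nearest representatives of the items, so a measurable best response exists. Every best response almost surely selects an item whose expected prediction is within $\delta$ of the largest.

The variable $X_o'$ is a function of $T$ and independent noise. Hence Step 4 applies, with $\bar u_q(t,k)=u_q(t,r_k(c))$. Its bound does not involve the cost, and is below $V$ for suitable $\tau$ and $\delta$. ∎

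### A.3 Proof of Thm. 5

Fix a blind plan $a$. The right side of the equation for $\theta$ is continuous and nonincreasing in $\theta$. It equals $1$ at $\theta=0$ and is less than $1$ at $\theta=1$. So there is a unique solution.

Let $h$ be the stated rule and $h_1=h(\cdot,1)$. A follower with $Y=0$ is indifferent between the two reports. Given $C$, the function $h_1$ is nondecreasing in $\mu$, so
$$\operatorname{Cov}(h_1,Y\mid C)=\operatorname{Cov}(h_1,\mu\mid C)\ge0 .$$
A follower with $Y=1$ thus weakly prefers the report $1$, and $h$ is truthful.

For a $[0,1]$-valued function $\phi(x)$, put $\bar\phi=\mathbb E_a[\phi\mid Y=0,C]$ and
$$F_a(\phi)=\mathbb E_a\big[(1-Y)\bar\phi^2+Y(1-\phi)^2\big].$$
Since $\bar\phi^2\ge2\theta\bar\phi-\theta^2$,
$$F_a(\phi)\ge\mathbb E_a\big[2\theta(1-\mu)\phi+\mu(1-\phi)^2-(1-\mu)\theta^2\big].$$
The integrand is minimized at $\phi=h_1$, where the inequality is an equality. So $h_1$ minimizes $F_a$. The minimum is the risk of $h$, and equals
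$$\mathbb E_a\big[\theta(1-\mu)h_1+\mu(1-h_1)^2\big]=\mathbb E_a[\mu(1-h_1)]=\mathbb E_a[\min\{\mu,\theta(1-\mu)\}].$$

Now let $a'$ be any plan and $h'\in\mathcal H_{a'}$. Let $a$ be the blind plan that runs $a'$ with the constant report $1$. The two plans have the same law of $T$ and the same law of $X$ given $Y=1$. By (4),
$$\mathbb E_{a'}[h'(X,0)\mid Y=0,C]\ge\mathbb E_a[h'(X,1)\mid Y=0,C]\ge0 .$$
Jensen's inequality gives $\mathbb E_{a'}[(Y-h')^2]\ge F_a(h'(\cdot,1))\ge F_a(h_1)$. Together with (1), this proves the optimality of $h$ and the formula for the value.

Finally, $F_a(h_1)\le F_a(\mu)\le R_a(\mu)$. The last inequality is strict unless $\mu$ is a function of $C$ on $\{Y=0\}$. Since $\mu<1$, that means $\mu$ is almost surely a function of $C$. In that case $\theta=\mu$, and equality holds throughout. ∎

### A.4 Proof of Thm. 7

**Step 1: existence of $v$.** The function $\rho'$ is nondecreasing. It is also nonpositive, since otherwise $\rho\to\infty$ and $\pi$ would not be integrable. So $k:=\sigma^{-2}-\rho'$ is nonincreasing and at least $\sigma^{-2}$. Equation (3) reads
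$$(\pi v')'=\pi(kv-1).$$
Solve it on $[\alpha,\beta]\subset(l,\infty)$ with $v(\alpha)=0$ and $v'(\beta)=0$. A unique solution exists because $k>0$, and the maximum principle gives $0\le v\le\sigma^2$.

Suppose that $v'<0$ on a maximal interval $(r_1,r_2)$. Since $v'(\alpha)\ge0=v'(\beta)$, the derivative vanishes at both endpoints. Hence $kv-1\le0$ at $r_1$. The product $kv$ is strictly decreasing on the interval, so $\pi v'$ is strictly decreasing there. This contradicts $v'(r_2)=0$. Thus $v'\ge0$, and
$$0\le\pi(r)v'(r)=\int_r^\beta\pi(1-kv)\le1 .$$
So $v$, $v'$ and $v''$ are locally bounded, uniformly in $\alpha$ and $\beta$. By the Arzelà–Ascoli theorem, a subsequence converges as $\alpha\downarrow l$ and $\beta\uparrow\infty$ to a bounded nondecreasing solution.

Let $l$ be finite. By (3), $(\pi v)'/\pi=v'+\rho v$ has derivative in $[-1,0]$. It is therefore bounded on $[\alpha,l+1]$ by a constant $A$ that does not depend on $\alpha$ or $\beta$. Since $\rho$ is nonincreasing, $\pi(r')\le e^{|\rho(l+1)|}\pi(r)$ for $l<r'<r\le l+1$. Integrating $(\pi v)'$ from $\alpha$ gives $v(r)\le Ae^{|\rho(l+1)|}(r-l)$, and this bound passes to the limit.

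**Step 2: lower bound.** Fix a plan and any solution $v$ as in the theorem. Note that $(\xi,\varepsilon)$ is independent of $C$, and that $g$ is a function of $C$.

For $w\in C_c^2(l,\infty)$ and small $t>0$, the map $\varphi_t=\mathrm{id}+tw$ is a diffeomorphism of $(l,\infty)$. Consider the report $g+\varphi_t(\xi)$. In the factorization of the law of $(X,\hat Y)$, only the factors of the response and of $I$ change. With $r=\hat y-g$ and $r_t=\varphi_t^{-1}(r)$, the density with respect to $\mathbb P_a$ is
$$L_t=\frac{\pi(r_t)}{\pi(r)\varphi_t'(r_t)}\exp\Big(\frac{(\bar z-r)^2-(\bar z-r_t)^2}{2\sigma^2}\Big).$$
The quotient $(L_t-1)/t$ vanishes for $r$ outside the support of $w$, and is bounded by $A'e^{A'|\bar z|}$ for a constant $A'$. By dominated convergence, it tends in $L^2$ to
$$s_w=-(w'+\rho w)(\xi)-w(\xi)(\bar Z-\xi)/\sigma^2 .$$
Hence $s_w\in\mathcal T_a$.

Define $s_v$ by the same formula. It lies in $L^2$, because $v$ is bounded and $v'+\rho v$ is Lipschitz. Integration by parts and (3) give
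$$\mathbb E_a[Ys_w]=\mathbb E[w(\xi)]=\mathbb E[s_vs_w].\tag{5}$$

Take $w=\chi_nv$, with smooth compactly supported cutoffs $0\le\chi_n\le1$ that equal $1$ on intervals exhausting $(l,\infty)$. Choose their derivatives bounded at infinite endpoints. At a finite $l$, choose the derivative of order $n$ and supported in $(l+1/n,l+2/n)$. Then $\chi_n'v$ is uniformly bounded and tends to zero pointwise. So $s_w=\chi_ns_v-\chi_n'v\to s_v$ in $L^2$.

Thus $s_v\in\mathcal T_a$, and (5) yields $\mathbb E_a[Ys_v]=\mathbb E[s_v^2]=\mathbb E[v(\xi)]$. The supremum in (2) is therefore at least $\mathbb E[v(\xi)]$ for every plan.

**Step 3: upper bound.** By (3), $W'=v/\sigma^2$. So $W$ is convex and Lipschitz, and $h^*=Y-s_v$. If $l$ is finite, extend $W$ by a constant to the left; the extension is convex and $C^1$.

For $\omega\in(0,1]$, put
$$r_\omega=\frac{\sin(\omega r)}{\omega},\qquad z_\omega=e^{\sigma^2\omega^2/2}\,\frac{\sin(\omega\bar z)}{\omega},\qquad h_\omega=g_\omega+W(r_\omega)+W'(r_\omega)(z_\omega-r_\omega),$$
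where $g_\omega$ is $g$ clipped at $\pm1/\omega$. The function $h_\omega$ is bounded.

Given $\xi$, $C$ and any report, $z_\omega$ has mean $\xi_\omega=\sin(\omega\xi)/\omega$. By convexity, the conditional mean of $h_\omega$ is at most $g_\omega+W(\xi_\omega)$, with equality for $r=\xi$. So $h_\omega\in\mathcal H_a$.

As $\omega\to0$, $h_\omega\to h^*$ in $L^2$, by domination with a multiple of $1+|g|+|\xi|+|\bar Z|$. Hence $h^*$ lies in the closure of $\mathcal H_a$. Its risk $\mathbb E[s_v^2]=\mathbb E[v(\xi)]$ matches the lower bound. ∎

### A.5 Proof of Thm. 9

**Step 1: a necessary condition.** Fix a plan, and write $b=(b_i)_{i\in I}$ and $\varepsilon=(\varepsilon_i)_{i\in I}$. Lies do not change the law of $(C,Z)$. Clipped versions of $f_{\mathrm{inv}}$ are therefore truthful, and $f_{\mathrm{inv}}$ lies in the closure of $\mathcal H_a$. Thm. 2 and symmetry give $\mathrm{val}^\pm\le R_{\mathrm{inv}}$.

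Call a bounded Borel function $\gamma:\mathbb R^I\to\mathbb R$ *peaked* if
$$G_\gamma(t):=\mathbb E[\gamma(\varepsilon+bt)]\le0=G_\gamma(0)\quad\text{for all }t\in\mathbb R .$$
For such $\gamma$ and a Borel set $B$, let $h=\mathbf 1_B(r)\gamma(z-br)$, where $r=y-g$. Under a lie its mean is $\mathbb E[\mathbf 1_B(r)G_\gamma(\xi-r)]\le0$, and under the true report its mean is $0$. So $h$ is truthful.

The closure of $\mathcal H_a$ is a convex cone, so it contains $f_{\mathrm{inv}}+\lambda h$ for $\lambda>0$. Since $\mathbb E[\xi h]=0$,
$$\mathrm{val}^+\le R_{\mathrm{inv}}+2\lambda\,\mathbb E[m(Z)h]+\lambda^2\,\mathbb E[h^2].$$
As $B$ and $\lambda$ are arbitrary, $\mathrm{val}^+=R_{\mathrm{inv}}$ implies that every peaked $\gamma$ satisfies
$$\mathbb E[m(br+\varepsilon)\gamma(\varepsilon)]\ge0\quad\text{for almost every }r.\tag{6}$$
In the same way, $\mathrm{val}^-=R_{\mathrm{inv}}$ implies the reverse inequality.

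**Step 2: proof of part 2.** Absorb the means of the $\varepsilon_i$ into the $g_i$, and write $m(Z)=\bar m(\bar Z)$. Two applications of Jensen's inequality give
$$e^{(\bar m(z)-z)^2/2\sigma^2}\le\mathbb E\big[e^{(\xi-z)^2/2\sigma^2}\mid\bar Z=z\big]=\frac1{\mathbb E[e^{-(\xi-z)^2/2\sigma^2}]}\le e^{\mathbb E[(\xi-z)^2]/2\sigma^2}.$$
So $\bar m$ grows at most linearly. Its convolution $M$ with the $\mathcal N(0,\sigma^2)$ density is entire and grows at most linearly on $\mathbb R$. With $\bar\varepsilon=\bar Z-\xi$, completing the square gives
$$e^{\sigma^2\omega^2/2}\,\mathbb E[\bar m(r+\bar\varepsilon)e^{\mathrm i\omega\bar\varepsilon}]=M(r+\mathrm i\sigma^2\omega).$$

For finitely many real numbers $d_k$ with sum zero, define
$$\gamma(\varepsilon)=-\sum_{j,k}d_jd_k\,e^{\sigma^2(j-k)^2\omega^2/2}\cos((j-k)\omega\bar\varepsilon).$$
It is peaked, because $G_\gamma(t)=-|\sum_kd_ke^{\mathrm ik\omega t}|^2$. If $\mathrm{val}^+=R_{\mathrm{inv}}$, then (6) and continuity give
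$$\sum_{j,k}d_jd_k\,M\big(r+\mathrm i\sigma^2(j-k)\omega\big)\le0\quad\text{for all real }r,\omega .$$
Take $d=(1,-1)$ and $d=(1,-2,1)$, divide by $\omega^2$ and $\omega^4$ respectively, and let $\omega\to0$. We obtain $M''\le0$ and $M''''\le0$ on $\mathbb R$.

Thus $-M''$ is nonnegative and convex. It is also integrable, because a concave function of linear growth has a bounded derivative. Hence $M''=0$.

Gaussian convolution is injective on functions of polynomial growth, so $\bar m$ is affine. Tweedie's formula $\bar m(z)=z+\sigma^2(\log p_{\bar Z})'(z)$ then shows that $\bar Z$ is Gaussian. Dividing characteristic functions shows that $\xi$ is Gaussian. For $\mathrm{val}^-$, the same argument applies to $-M$.

**Step 3: sufficiency in part 1.** If all the noises are Gaussian, the constant
$$v=(\sigma^{-2}+1/\operatorname{Var}\xi)^{-1}=R_{\mathrm{inv}}$$
solves (3). Apply Thm. 7 to $Y$ and to $-Y$.

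**Step 4: a functional equation.** Suppose that $\mathrm{val}^+=\mathrm{val}^-=R_{\mathrm{inv}}$. Then (6) is an equality for every peaked function.

Let $\gamma_0(z)=\mathbb E[e^{-|z-\varepsilon|^2/2}]-A_0$, with $A_0$ chosen so that $G_{\gamma_0}(0)=0$. Let $\hat p$ be the characteristic function of $\varepsilon$, and let $\Omega$ be a standard Gaussian vector. Then
$$G_{\gamma_0}(t)=-\mathbb E\big[(1-\cos(t\,b\cdot\Omega))\,|\hat p(\Omega)|^2\big]\le-A_1\min\{1,t^2\}$$
for some $A_1>0$. Indeed, the function is continuous and negative for $t\ne0$, and its second derivative at zero is negative. By the Riemann–Lebesgue lemma, it has a negative limit as $|t|\to\infty$.

Let $\gamma$ be a constant plus a function in $C_c^\infty$, with $\mathbb E[\gamma(\varepsilon)]=\mathbb E[b\cdot\nabla\gamma(\varepsilon)]=0$. Then $G_\gamma(t)=O(\min\{1,t^2\})$, so $\gamma+\lambda\gamma_0$ is peaked for large $\lambda$. Equality in (6) therefore holds for $\gamma$ too.

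The density $p$ of $\varepsilon$ is not constant in the direction $b$. So there is $\gamma_1\in C_c^\infty$ with $\mathbb E[b\cdot\nabla\gamma_1(\varepsilon)]=1$. For $\chi\in C_c^\infty$, apply the previous paragraph to the centered version of $\chi-\mathbb E[b\cdot\nabla\chi(\varepsilon)]\gamma_1$. For almost every $r$, this gives
$$\mathbb E[m(br+\varepsilon)\chi(\varepsilon)]=M(r)\,\mathbb E[\chi(\varepsilon)]+v(r)\,\mathbb E[b\cdot\nabla\chi(\varepsilon)],$$
where now $M(r)=\mathbb E[m(br+\varepsilon)]$ and $v(r)=\operatorname{Cov}(m(br+\varepsilon),\gamma_1(\varepsilon))$.

Use a countable dense family of functions $\chi$ and integrate by parts. Writing $\rho_i$ for the logarithmic derivative of the density of $\varepsilon_i$, we obtain, for all $r$ outside a null set,
$$m(z)=M(r)-v(r)\sum_ib_i\rho_i(z_i-b_ir)\quad\text{for almost every }z.\tag{7}$$

The function $m$ is not constant. Otherwise $\mathbb E[(\xi-\mathbb E\xi)e^{\mathrm i\omega b_i\xi}]$ would vanish for small $\omega$, and differentiating at zero would give $\operatorname{Var}\xi=0$. Hence $v(r)\neq0$ whenever (7) holds.

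**Step 5: solving the equation.** Fix $r_0$ for which (7) holds. For almost every $r$ and each $i$, the function
$$z\mapsto v(r)\rho_i(z-b_ir)-v(r_0)\rho_i(z-b_ir_0)\tag{8}$$
is constant. By continuity, the span of $1$ and $\rho_i$ is translation invariant. Mollification shows that a finite-dimensional translation-invariant space of continuous functions consists of smooth functions and is closed under differentiation.

Since $\rho_i$ is not constant, it follows that
$$\rho_i(z)=\alpha_i+\beta_iz\qquad\text{or}\qquad\rho_i(z)=\alpha_i+\beta_ie^{\lambda_iz},$$
with $\beta_i\ne0$, and $\lambda_i\ne0$ in the second case. This is the Gaussian and log-gamma dichotomy of [24]. Set $\lambda_i=0$ in the first case. By (8), $v(r)/v(r_0)=e^{\lambda_ib_i(r-r_0)}$, so $\lambda:=\lambda_ib_i$ does not depend on $i$.

Suppose that $\lambda\neq0$. Integrability of the densities forces $w_i:=-\beta_i/\lambda_i>0$ and $\alpha_i/\lambda_i>0$. Each $w_ie^{\lambda_i\varepsilon_i}$ then has a gamma distribution with unit scale. So
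$$S:=\sum_iw_ie^{\lambda_iZ_i}=e^{\lambda\xi}\,\Gamma,$$
where $\Gamma$ is gamma distributed with unit scale and independent of $\xi$. By (7), $m(Z)=A_2+A_3S$ with $A_3\ne0$. Hence
$$\mathbb E[\log\Gamma\mid Z]=\log S-\lambda(A_2+A_3S).$$
The variable $|\log\Gamma|$ has a finite exponential moment. By Jensen's inequality, so does the absolute value of the right side, and therefore so does $S$. But for every $t>0$, we have $\mathbb E[e^{tS}\mid\xi]=\infty$ on the event $\{te^{\lambda\xi}\ge1\}$, which has positive probability. This is a contradiction.

Thus $\lambda=0$, every $\rho_i$ is affine, and every $\varepsilon_i$ is Gaussian. By part 2, $\xi$ is Gaussian as well. ∎
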